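# Coherence limits of quantum eigenvalue processing

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalue algorithms of Low and Su stay coherent for a time proportional to the condition number $\kappa$ of the eigenbasis. We ask how much of this coherence can be traded for repetitions when the input is diagonalizable with real spectrum. Our lower bounds allow parallel queries and adaptive classical control between circuits.

For eigenvalue transformation, consider a Lipschitz function bounded by $1$ that changes by $1/2$ across a subinterval of $[-1/2,1/2]$ of length $1/n$. Examples are the $n$th Chebyshev polynomial and evolution for time $n$. For $n\gg\log^2\kappa$, applying it to an oracle-prepared state takes query depth $\mathbf\Omega(\kappa n/\log\kappa)$, or else $2^{\mathbf\Omega(n/\log\kappa)}$ queries. For the two examples, this matches the depth of the Chebyshev history state algorithm up to logarithms. The bound holds when a query returns a whole row and column as classical data. With $\log^5\kappa$ in place of the logarithmic factors, it holds for $5$-sparse matrices.

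For eigenvalue estimation to accuracy $\epsilon$, suppose we have a block encoding and a state within distance $\tau$ of an eigenvector, where $\epsilon\ll\tau\ll1/\kappa$. Then depth $\mathbf O(\kappa\tau/\epsilon)$ suffices with polynomially many queries, and any smaller order of depth takes $2^{\mathbf\Omega(\kappa\tau/\epsilon)}$ queries.

Finally, evolution for time $t\ge\kappa$ takes $\mathbf\Omega(\kappa^2t)$ queries at any depth, which matches the Low–Su differential equation solver up to logarithms.

## 1 Introduction

A bounded degree-$n$ polynomial of a Hermitian matrix can be applied with $\mathbf O(n)$ sequential queries [2]. Low and Su [1] extended this to non-normal matrices by preparing a Chebyshev history state. If the eigenbasis has condition number $\kappa$, the preparation takes $\widetilde{\mathbf O}(\kappa n)$ sequential queries, and amplitude amplification can add a second factor of $\kappa$.

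In their concluding section, they suggest that this coherence requirement might be relaxed, as it has been for Hermitian problems [3,4]. They also propose proving a lower bound in terms of $\kappa$ for differential equations. We address both questions. Table 1 summarizes the results.

| Resource | Low and Su [1] | This work |
|---|---|---|
| Depth of transformation | $\widetilde{\mathbf O}(\kappa n)$, with postselection | $\mathbf\Omega(\kappa n/\log\kappa)$ if $Q\le2^{n/\log\kappa}$ |
| Depth of estimation | $\mathbf O(\kappa/\epsilon)$ | $\mathbf O(\kappa\tau/\epsilon)$, and $\mathbf\Omega(\kappa\tau/\epsilon)$ if $Q\le2^{\kappa\tau/\epsilon}$ |
| Queries for differential equations | $\widetilde{\mathbf O}(\kappa^2t)$ | $\mathbf\Omega(\kappa^2t)$ |

*Table 1. Here $Q$ is the total number of queries. Theorems 1–3 give the parameter ranges and access models.*

### 1.1 Coherent depth

A *$(D,Q)$-algorithm* makes at most $Q$ queries, and measures all its qubits after at most $D$ layers of parallel queries. It may then continue from the outcome. Models of this kind were studied in [5,6].

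Let $\mathcal A_\kappa$ be the class of diagonalizable matrices $A=S\Lambda S^{-1}$ with $\|A\|\le1$, $\|S\|\|S^{-1}\|\le\kappa$, and eigenvalues in $[-3/4,3/4]$. *Row access* means that the absolute row and column sums are at most $1$, and that a query returns a whole row and column. It provides a block encoding at constant cost. Throughout, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

### 1.2 Quantum eigenvalue transformation

**Theorem 1** (Depth of eigenvalue transformation). *Let $\kappa\ge C$. Let $f:[-1,1]\to\mathbb C$ be Lipschitz, with $|f|\le1$ and*
$$|f(x_0)-f(x_0+1/n)|\ge\tfrac12\quad\text{for some }x_0,\ x_0+1/n\in[-\tfrac12,\tfrac12].$$
*Suppose a $(D,Q)$-algorithm has row access to $A\in\mathcal A_\kappa$ and an oracle preparing $\psi$. Suppose it prepares $f(A)\psi/\|f(A)\psi\|$ to trace distance $c$ whenever $1/6\le\|f(A)\psi\|\le2$.*

1. *If $n\ge C\log^2\kappa$, then*
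$$D\ge\frac{c\,\kappa n}{\log\kappa}\,Q^{-C\log(\kappa)/n}.$$
2. *If $n\ge C\kappa^{1/4}$, then $D\ge c\,\kappa n\,Q^{-C\kappa^{1/4}/n}$.*
3. *If $n\ge C\log^5\kappa$, then, even when $A$ has at most five nonzero entries in each row and column,*
$$D\ge\frac{c\,\kappa n}{\log^5\kappa}\,Q^{-C\log^5(\kappa)/n}.$$

*The hard instances act on $\operatorname{poly}(\kappa,\mathbf{Lip}(f),\log Q)$ qubits.*

The theorem applies to the Chebyshev polynomial $\mathbf T_n$ and to $e^{-inx}$. For both, postselecting the history state of [1] achieves depth $\widetilde{\mathbf O}(\kappa n)$ with $\widetilde{\mathbf O}(\kappa^2)$ repetitions. Thus one factor of $\kappa$ can be traded for polynomially many repetitions, and the other cannot. This is so although a degree-$n$ polynomial moves amplitude only $n$ steps in the graph of $A$.

The closest earlier results concern Hermitian matrices. Chia et al. [7] proved that parallel simulation for time $t$ needs depth $\mathbf\Omega(t)$. Their instances are pointer chains, which classical control can follow one link at a time. Montanaro and Shao [8] bounded the total number of queries by the approximate degree. Bounds obtained from parity and search, such as those of [9], do not constrain depth, since all the input bits can be read in one layer. The recent algorithms [10,11] avoid $\kappa$ for polynomials bounded on the unit disk, where $\mathbf T_n$ is exponentially large.

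### 1.3 Quantum eigenvalue estimation

For estimation, an accurate initial state does reduce the depth.

**Theorem 2** (Depth of eigenvalue estimation). *Let $\kappa\ge16$ and $C\epsilon\le\tau\le c/\kappa$. We are given a block encoding of $A\in\mathcal A_\kappa$, and an oracle preparing a state $\psi$ within distance $\tau$ of a unit eigenvector with eigenvalue $\lambda$. The task is to estimate $\lambda$ to accuracy $\epsilon$ with probability $2/3$.*

1. *It can be done with $D=\mathbf O(\kappa\tau/\epsilon)$ and $Q=\operatorname{poly}(1/\epsilon)$.*
2. *Every $(D,Q)$-algorithm for it has $D\ge c\,(\kappa\tau/\epsilon)\,Q^{-C\epsilon/(\kappa\tau)}$.*

Low and Su allow $\tau=\mathbf\Theta(\sqrt\epsilon/\kappa)$. At this tolerance, and for $16\le\kappa\le c/\sqrt\epsilon$, the least depth of a polynomial-query algorithm is $\mathbf\Theta(\epsilon^{-1/2})$. Their algorithm has depth $\mathbf O(\kappa/\epsilon)$.

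Our algorithm tests for small singular values of $A-z$, an idea used by Zhang, Zhang, He and Yuan [12]. The saving comes from detecting a weight of order $\tau^2$ above a coarse threshold. Ding and Lin [4] obtained depth savings from good initial states in the Hermitian case. The non-normal signal processing method of [13] assumes that only a few eigenvalues contribute, which we do not.

### 1.4 Differential equations

The second factor of $\kappa$ is needed in the total query count.

**Theorem 3** (Queries for differential equations). *Let $t\ge\kappa\ge C$. Preparing $e^{-itA}\psi/\|e^{-itA}\psi\|$ to trace distance $c$, given row access to $A\in\mathcal A_\kappa$, takes $\mathbf\Omega(\kappa^2t)$ queries. This holds even when $\psi$ is known and $\|e^{-itA}\psi\|=\mathbf\Theta(1)$.*

An, Liu, Wang and Zhao [14] showed that non-normality forces many preparations of the initial state. Theorem 3 counts queries to the matrix and makes the initial state free.

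### 1.5 Hidden spectral shifts

Both depth bounds come from one Hermitian problem. A signed $M$-regular graph can have a normalized adjacency matrix of norm $\mathbf O(M^{-1/2})$. If the graph has high girth, it looks locally like other signed graphs whose spectra spread over all of $[-1,1]$. A shallow algorithm must remain a valid quantum process on those graphs too. We show that its response is therefore a polynomial of degree $\mathbf O(D)$ bounded on $[-1,1]$, which cannot resolve spectral shifts much smaller than $1/D$.

A non-normal matrix then magnifies the narrow spectrum by a factor of nearly $\kappa\approx\sqrt M$. A shift that needs depth about $\kappa n$ to detect becomes visible to a polynomial of degree $n$.

Section 2 collects preliminaries and Section 3 treats the Hermitian problem. Sections 4–6 prove Theorems 1–3, and Section 7 lists open questions.

## 2 Preliminaries

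### 2.1 Notation and terminology

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf T_j$ for Chebyshev polynomials of the first kind, and $\mathbf{Lip}(f)$ for the Lipschitz constant. The notation $\widetilde{\mathbf O}$ hides logarithmic factors. The Fejér kernel $\mathbf K_l$ is the probability density on the circle with $\int e^{ij\theta}\mathbf K_l(\theta)\,d\theta=\max(0,1-|j|/l)$.

### 2.2 Query model

A *run* starts in a computational basis state and applies at most $D$ layers of oracle calls, separated by arbitrary input-independent unitaries. Calls within a layer act on disjoint registers and may be controlled or inverted. The run ends by measuring every qubit.

A $(D,Q)$-algorithm is a sequence of runs, each starting from the previous outcome, with at most $Q$ calls in total. Calls to the state preparation oracle are counted. If the output is a state, the last run leaves it unmeasured. We may assume $D\le Q$ and that there are at most $Q$ runs.

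The row oracle adds to an answer register the sorted list of nonzero entries in a given row and column. In our instances the values come from a known finite set. Preparing states with amplitudes $\sqrt{|A_{ij}|}$ and suitable phases gives a block encoding with normalization $1$ from $\mathbf O(1)$ calls [2]. All our block encodings have normalization $1$.

### 2.3 Signed graphs

Let $M\ge4$ be even and put $s_0=2\sqrt{M-1}/M$. For an $M$-regular graph $G$ with edge signs $\sigma$, let $H_G$ be its signed adjacency matrix divided by $M$.

For each $g$ there is a bipartite $M$-regular graph of girth greater than $g$ on $M^{\mathbf O(g)}$ vertices: take the bipartite double cover of a graph from [15]. Every bipartite $M$-regular graph has a signing with $\|H_G\|\le s_0$ [16].

Suppose the girth exceeds $2\deg P$, for a polynomial $P$. Counting walks gives
$$P(H_G)_{vw}=\sigma_{vw}\,\widehat P(\operatorname{dist}(v,w)).\tag{1}$$
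Here $\sigma_{vw}$ is the product of the signs on the shortest path, and $\widehat P(r)$ is the corresponding entry for the unsigned $M$-regular tree. By triangularity, $P\mapsto\widehat P$ is a bijection from polynomials of degree at most $r$ to functions on $\{0,\dots,r\}$. Also $\widehat P(0)=\int P\,d\mu$, where $\mu$ is the Kesten–McKay law [17]:
$$d\mu=\frac{M\sqrt{s_0^2-s^2}}{2\pi(1-s^2)}\,ds,\qquad|s|\le s_0.\tag{2}$$

### 2.4 Polynomial and matrix inequalities

We use three classical facts [18].

- A trigonometric polynomial $\phi$ of degree $r$ has $\|\phi'\|\le r\|\phi\|$ in both $L^1$ and $L^\infty$ (Bernstein).
- A degree-$r$ polynomial bounded by $1$ on $[-1,1]$ has modulus at most $(|z|+\sqrt{1+|z|^2})^r\le e^{r|z|}$ at $z\in\mathbb C$.
- A Lipschitz function $h$ on a subinterval of $[-1,1]$ is uniformly within $\mathbf O(\mathbf{Lip}(h)/r)$ of a degree-$r$ polynomial (Jackson).

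If Hermitian matrices $X,Y$ have spectra at distance $\gamma>0$, the solution of $XZ-ZY=E$ has $\|Z\|=\mathbf O(\|E\|/\gamma)$ [19]. Three applications give the following *separation bound*. Consider a $3\times3$ block triangular matrix whose diagonal blocks have eigenbases of condition number $\mathbf O(1)$ and real spectra pairwise at least $\gamma$ apart. Suppose its other blocks have norm at most $\beta=\mathbf O(\gamma)$. Then it is conjugate to its block diagonal by a matrix which, like its inverse, is $I+\mathbf O(\beta/\gamma)$.

## 3 Hidden spectral shifts

We define random instances in Section 3.1 and bound the response of local processes in Section 3.2. Section 3.3 reduces arbitrary shallow algorithms to local processes. Section 3.4 states the result used in the rest of the paper.

### 3.1 Random instances

Let $p_0,p_1$ be real polynomials, nonnegative on $[-s_0,s_0]$. Assume that $p_0\mu$ and $p_1\mu$ are probability measures with equal moments of every degree below $L$, where
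$$L\ge4Ds_0.$$
Put $q=p_0-p_1$. Fix a signed graph $G$ from Section 2.3, with vertex set $V$, $\|H_G\|\le s_0$, and girth greater than $g\ge2\max_b\deg p_b+8D$.

A *block of type $b\in\{0,1\}$* is drawn as follows. Choose uniformly an injective labeling $\ell:V\to[N]$, signs $\chi_v=\pm1$, and a root $o\in V$. Let $U|v\rangle=\chi_v|\ell(v)\rangle$. The block consists of the matrix and vector
$$UH_GU^{\mathsf T},\qquad U\sqrt{p_b(H_G)}\,|o\rangle.$$
The vector has unit norm by (1).

An *instance of type $b$* has $R$ independent blocks. Its matrix $H$ is their direct sum, together with one zero row and column indexed by $\perp$. Its state $\Psi$ is the direct sum of their vectors divided by $\sqrt R$. The oracles are the row oracle of $H$ and
$$O_\Psi=I-uu^{\mathsf T},\qquad u=|{\perp}\rangle-\Psi,$$
which maps $|{\perp}\rangle$ to $\Psi$.

We call a quantity *negligible* if it is at most $\operatorname{poly}(Q,|V|)N^{-1/4}$. We write $X\approx Y$ if $\mathbb E|X-Y|$ is negligible. We take $N$ to be a sufficiently large polynomial in $Q$ and $|V|$.

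### 3.2 Local rules

Call a signed graph *admissible* if it is $M$-regular, has girth greater than $g$, and has at most $13D|V|$ vertices. Fix all blocks but one. The matrix of the remaining block can be built from any admissible graph, using random $\ell$ and $\chi$ as above.

Let $\mathcal B(v)$ be the ball of radius $D$ about $v$. The *view of radius $r$ at $v$* consists of $\ell(v)$ and the answers of the row oracle at all vertices within distance $r-1$ of $v$.

Consider a run whose operations, apart from row queries, are contractions that depend on this block only through the labels of a vertex set $\mathcal Z$. Its *truncation* answers the queries of layer $i$ as if every vertex at distance at least $i$ from $\mathcal Z$ had an empty row. The truncation depends only on the views of radius $D$ at $\mathcal Z$. The next lemma is the hybrid argument of [20], applied layer by layer as in [7].

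**Lemma 1** (Truncation). *On any fixed input state, the outputs of a run and of its truncation have negligible root mean square distance.*

*Proof.* Let the graph have $n'$ vertices. Before layer $i$, the truncated state depends only on the signs and on labels within distance $i-1$ of $\mathcal Z$. Given these, each other label is uniform over at least $N-n'$ values. A query in layer $i$ therefore has expected weight at most $n'/(N-n')$ on the inputs where the two oracles differ. Replacing the queries one at a time bounds the distance by $2Q\sqrt{n'/(N-n')}$. ∎

A *rule* assigns to each admissible graph, with its $\ell$ and $\chi$, a matrix $B$ indexed by the vertices. It is *local* if, on every admissible graph, $\|\mathbb EB\|\le2$ and $B_{vw}\approx\chi_v\chi_w\phi_{vw}$, where:

- If $\operatorname{dist}(v,w)\le2D$, then $\phi_{vw}$ is a function of $\ell(w)$ and the view of radius $3D$ at $v$. The function is the same for all admissible graphs.
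- Otherwise, $\phi_{vw}$ depends only on the views of radius $D$ at $v$ and $w$.

On the graph $G$, define $\langle q,B\rangle=\operatorname{tr}(q(H_G)B)/|V|$. Each $p_b(H_G)$ is positive semidefinite with unit diagonal, so the entries of $q(H_G)$ have modulus at most $2$. Negligible changes to the entries of $B$ thus change $\langle q,B\rangle$ negligibly.

The next proof uses the principle, familiar from distributed computing [21], that a local process cannot tell a graph from its covers.

**Lemma 2** (Response of a local rule). *Every local rule satisfies $|\mathbb E\langle q,B\rangle|\le24(2eDs_0/L)^L$, up to a negligible term.*

*Proof.* If $\operatorname{dist}(v,w)>2D$, negating $\chi$ on $\mathcal B(v)$ preserves both views and negates $\chi_v\chi_w$. Hence $\mathbb EB_{vw}$ is negligible.

If $\operatorname{dist}(v,w)\le2D$, the view of radius $3D$ is a tree with uniformly random distinct labels and independent uniform edge signs. Its law does not depend on the graph. Moreover, $\chi_v\chi_w\sigma_{vw}$ is the product of the signs displayed along the path from $v$ to $w$. So $\mathbb EB_{vw}$ is, up to a negligible error, $\sigma_{vw}$ times a fixed function of the distance.

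By (1), there is a single polynomial $P$ of degree at most $2D$ with $\mathbb EB\approx P(H_{G'})$ on every admissible $G'$. In particular, $\|P(H_{G'})\|\le3$.

Since $M$ is even, we can orient $G$ so that every vertex has $M/2$ outgoing edges. Define an unsigned cover $G'$ on $V\times\mathbb Z_{13D}$ by joining $(v,j)$ to $(w,j+1)$ for each edge $v\to w$. It is admissible. For each multiple $\theta$ of $2\pi/(13D)$, the function $(v,j)\mapsto e^{ij\theta}$ is an eigenvector of $H_{G'}$ with eigenvalue $\cos\theta$. Thus $|P(\cos\theta)|\le3$ on this grid, and Bernstein's inequality gives $|P|\le6$ on $[-1,1]$.

It follows that $|P(z)|\le6e^L$ on the circle $|z|=L/(2D)$. The $j$th Taylor coefficient of $P$ is then at most $6e^L(2D/L)^j$ in modulus. On $[-s_0,s_0]$, the terms of degree at least $L$ sum to at most $12(2eDs_0/L)^L$. Finally,
$$\mathbb E\langle q,B\rangle\approx\int qP\,d\mu.$$
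The terms of degree below $L$ integrate to zero, and $\int|q|\,d\mu\le2$. ∎

### 3.3 Reduction to local rules

A $(D,Q)$-algorithm need not be local. It can reflect about $\Psi$, and its classical control can explore the graph far beyond distance $D$. We now remove both abilities.

**Lemma 3** (Moment matching). *For $R=CQ^6$, the acceptance probabilities of a $(D,Q)$-algorithm on the two types of instance differ by at most*
$$\mathbf O(Q^2)\,(2eDs_0/L)^L+\tfrac1{100}.$$

*Proof.* We use Lindeberg's replacement method. Change the type of one block at a time, and fix the other blocks. Let $\xi$ be the vector of the changing block, and write $u=u_0-R^{-1/2}\xi$. Then
$$O_\Psi=(I-u_0u_0^{\mathsf T})+R^{-1/2}(u_0\xi^{\mathsf T}+\xi u_0^{\mathsf T})-R^{-1}\xi\xi^{\mathsf T}.$$
The three matrices have norms at most $1$, $\sqrt2$ and $1$.

Each call occurs twice in the acceptance probability, once in the amplitude and once in its conjugate. We refer to these as the two *sides*. Expand the probability in $\xi$.

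- The constant term has the same mean for both types.
- The linear terms have mean zero, since $\chi\mapsto-\chi$ negates $\xi$ and preserves $H$.
- The terms of degree at least three total $\mathbf O(Q^3R^{-3/2})$. Over all $R$ replacements, they contribute at most $1/200$.

The quadratic part is $R^{-1}$ times a sum of $\mathbf O(Q^2)$ bilinear forms. Up to a constant factor, each has a matrix
$$B_{vw}=\chi_v\chi_w\sum_{y\text{ accepting}}\overline{a(y)}\,a'(y).$$
Here $y$ ranges over the records of all measurement outcomes, and $a,a'$ are their amplitudes on the two sides. Every $O_\Psi$ is replaced by $I-u_0u_0^{\mathsf T}$, except at one or two marked calls. At those calls, $|\ell(v)\rangle$ and $|\ell(w)\rangle$ take the places of the two copies of $\xi$, and we say that $v$ and $w$ are *inserted*. We normalize the marked operators to be contractions.

This defines a rule with $\|B\|\le1$ on every admissible graph. Averaging over the root shows that the two types differ on this form by $\mathbb E\langle q,B\rangle$. It remains to bound this quantity using Lemma 2.

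*Case 1: no run has an insertion on both sides.* Truncate the runs in order. On each side of each run, let $\mathcal Z$ be the set of vertices inserted there.

Consider the step that truncates run $j$. For any history, the later runs contribute a factor of modulus at most $1$, by Cauchy–Schwarz. The error is therefore at most
$$\sum_{y_{<j}}|\widetilde a(y_{<j})|\,|\widetilde a'(y_{<j})|\,e(y_{j-1}).$$
Tildes denote truncated amplitudes, and $e$ is the sum of the truncation errors on the two sides of run $j$.

In each earlier run, one side has no insertion and so does not depend on the block. Collect one such factor from each run. Their squared moduli multiply to a subprobability distribution $\pi$ that is independent of the labels. The remaining factors also give a subprobability distribution. By Cauchy–Schwarz, the error is at most $(\sum\pi e^2)^{1/2}$, whose mean is negligible by Lemma 1.

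The fully truncated sum depends only on the views of radius $D$ at $v$ and $w$. So $B$ is local.

*Case 2: $v$ and $w$ are inserted on opposite sides of one run.* Now let $y$ be the record through that run, and let $\widetilde a_v(y),\widetilde a'_w(y)$ be the truncated amplitudes. For $|F|\le1$, put
$$B[F]_{vw}=\chi_v\chi_w\sum_y\overline{\widetilde a_v(y)}\,\widetilde a'_w(y)\,F(y).$$
The function $F$ may depend on the whole labeled graph, but not on $v,w$. Without truncation this matrix has norm at most $1$. Hence $\|\mathbb EB[F]\|\le2$ by Lemma 1.

Let $F_*(y)$ be the acceptance probability of the remaining runs, so that $B\approx B[F_*]$. Let $F_0(y)$ be the same probability when all rows of the block are empty. The rule $B[F_0]$ is local, so only $B[F_*-F_0]$ remains.

Say that $y$ *exposes* a label if the continuation with the empty block gives that label total query weight at least $N^{-1/2}$. At most $Q\sqrt N$ labels are exposed, and they do not depend on $\ell$. Let $\mathcal X_y$ be the set of vertices with exposed labels.

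If $\mathcal X_y$ is empty, then $F_*(y)-F_0(y)$ is negligible by the hybrid argument. Also, $\widetilde a_v$ does not depend on labels outside $\mathcal B(v)$. On a graph with $n'$ vertices, this gives
$$\mathbb E\sum_{y:\,\mathcal X_y\not\subseteq\mathcal B(v)}|\widetilde a_v(y)|^2\le\frac{n'Q\sqrt N}{N-n'}.$$
The same holds for $\widetilde a'_w$. By Cauchy–Schwarz, in any $B[F]_{vw}$ the total modulus of the terms with
$$\mathcal X_y\not\subseteq\mathcal B(v)\cap\mathcal B(w)\tag{3}$$
has negligible mean.

For nonempty $\mathcal X_y$, let $x$ be its vertex of least label, and define
$$Z_y=\frac1{|V|}\sum_{v,w\in\mathcal B(x)}\widehat q(\operatorname{dist}(v,w))\,\sigma_{vw}\chi_v\chi_w\,\overline{\widetilde a_v(y)}\,\widetilde a'_w(y).$$
This is determined by $y$ and the view of radius $2D$ at $x$. Put $Z_y=0$ if $\mathcal X_y$ is empty. By (1) and (3), any $|F|\le1$ that vanishes when $\mathcal X_y$ is empty satisfies
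$$\langle q,B[F]\rangle\approx\sum_yF(y)Z_y.$$

Set $F_1(y)=\overline{Z_y}/|Z_y|$, with $F_1(y)=0$ when $Z_y=0$. Up to negligible terms,
$$|\mathbb E\langle q,B[F_*-F_0]\rangle|\le\mathbb E\sum_y|Z_y|=\mathbb E\langle q,B[F_1]\rangle.$$

Finally, $B[F_1]$ is local. By (3), we may compute $F_1$ in entry $(v,w)$ using $\mathcal X_y\cap\mathcal B(v)\cap\mathcal B(w)$ in place of $\mathcal X_y$. The result vanishes if $\operatorname{dist}(v,w)>2D$. Otherwise it is determined by $\ell(w)$ and the view of radius $3D$ at $v$.

Applying Lemma 2 in both cases, and summing over forms and blocks, proves the claim. ∎

### 3.4 Summary of hidden spectral shifts

**Theorem 4** (Hidden spectral shift). *Let $0<\delta\le cs_0$. Let $h:[-s_0,s_0]\to\mathbb C$ be Lipschitz, with $|h|\le1$ and $|h(0)-h(\delta)|\ge1/2$. Suppose*
$$D\le c\,\delta^{-1}Q^{-C\delta/s_0}.$$
*There are numbers $m_0,m_1$ with $|m_0-m_1|\ge1/10$, and two types of instance on $\operatorname{poly}(\mathbf{Lip}(h),\log M,\log Q)$ qubits, with the following properties.*

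1. *Every instance of type $b$ satisfies*
$$\|H\|\le s_0,\qquad\|H\Psi\|^2=\mathbf O(s_0\delta),\qquad|\langle\Psi|h(H)|\Psi\rangle-m_b|\le\tfrac1{100}.$$
2. *The acceptance probabilities of any $(D,Q)$-algorithm on the two types differ by at most $1/10$.*

*Proof.* Put $L=\lfloor10^{-4}s_0/\delta\rfloor$, $\theta_0=0$ and $\theta_1=\arcsin(\delta/s_0)$. Take an integer $l\ge4L$, and let $\alpha=l/(2l-4L)\in(1/2,1]$. The kernels $\alpha\mathbf K_l+(1-\alpha)\mathbf K_{2L}$ and $\mathbf K_{4L}$ have equal Fourier coefficients up to frequency $2L$. So do the two densities
$$W_b(\theta)=\tfrac12\big(\alpha\mathbf K_l+(1-\alpha)\mathbf K_{2L}\big)(\theta-\theta_b)+\tfrac12\mathbf K_{4L}(\theta-\theta_{1-b}).$$
The coefficient at frequency two gives $\int W_b\sin^2\theta\,d\theta\le1/(2L)+\theta_1^2\le1/L$. Hence $z=\int W_b\cos^2\theta\,d\theta$ lies in $[1/2,1]$, and it is independent of $b$.

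Push $z^{-1}W_b\cos^2\theta\,d\theta$ forward under $s=s_0\sin\theta$. By (2), the resulting density $p_b$ with respect to $\mu$ is a constant multiple of
$$(1-s^2)\big(W_b(\theta)+W_b(\pi-\theta)\big).$$
This is a polynomial in $s$ of degree $\mathbf O(l)$. The measures $p_b\mu$ have equal moments below degree $L$, and second moment $\mathbf O(s_0^2/L)=\mathbf O(s_0\delta)$.

Let $m_b=\int hp_b\,d\mu$. Then
$$z(m_0-m_1)=\int h(s_0\sin\theta)\cos^2\theta\,(W_0-W_1)\,d\theta.$$
By Bernstein's inequality in $L^1$, the kernels $\mathbf K_{2L}$ and $\mathbf K_{4L}$ contribute at most $3L\theta_1\le10^{-3}$. The kernel $\mathbf K_l$ has second moment $\mathbf O(1/l)$, so it contributes
$$\tfrac\alpha2\big(h(0)-h(\delta)\cos^2\theta_1\big)+\mathbf O(\mathbf{Lip}(h)/\sqrt l).$$
Note that $\mathbf{Lip}(h)\ge1/(2\delta)$. Taking $l$ to be a large multiple of $\mathbf{Lip}(h)^2$ gives $|m_0-m_1|\ge1/10$.

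By Jackson's theorem, $h$ is within $1/200$ of a polynomial $P$ of degree $\mathbf O(\mathbf{Lip}(h))$. Take $g=\mathbf O(l)$ large enough. Then (1) gives $\langle\Psi|P(H)|\Psi\rangle=\int Pp_b\,d\mu$, and likewise with $s^2$ in place of $P$. This proves the first property.

For suitable $c$ and $C$, the hypothesis on $D$ gives $L\ge4Ds_0$ and
$$(2eDs_0/L)^L\le2^{-L}Q^{-2},$$
with $L$ larger than any prescribed constant. Lemma 3 proves the second property. The number of qubits is $\mathbf O(\log Q+g\log M)$. ∎

## 4 Quantum eigenvalue transformation

Section 4.1 constructs a non-normal matrix that magnifies the spectrum of $H$, and Section 4.2 makes it sparse. Section 4.3 completes the proof of Theorem 1.

### 4.1 Chebyshev amplifier

Let $k\ge5$ with $k\equiv1\pmod4$. Let $J_0$ be the symmetric tridiagonal matrix on sites $0,\dots,k-1$ with zero diagonal and off-diagonal entries $1/\sqrt2,1/2,\dots,1/2$. Define
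$$J(y)=J_0+\frac y{\sqrt2}|k-1\rangle\langle0|,\qquad\mathbf t(x)=\big(\tfrac1{\sqrt2},\mathbf T_1(x),\dots,\mathbf T_{k-1}(x)\big)^{\mathsf T}.$$
This is Good's colleague matrix [22] for $\mathbf T_k-y$. Put $x(y)=\sin(\arcsin(y)/k)$, so that $\mathbf T_k(x(y))=y$.

**Lemma 4** (Conditioning of the amplifier). *For $|y|\le1/2$, the matrix $J(y)$ has spectrum in $[-1,1]$ and an eigenvector matrix with singular values in $[\sqrt{1/2},\sqrt{3/2}]$. If $|\phi|\le1$ on $[-1,1]$, then*
$$\|\phi(J(y))\mathbf t(0)-\phi(x(y))\mathbf t(0)\|=\mathbf O(\sqrt k\,|y|).$$

*Proof.* The Chebyshev recurrence gives $J(y)\mathbf t(x)=x\,\mathbf t(x)$ whenever $\mathbf T_k(x)=y$. Let $S_y$ have columns $\sqrt{2/k}\,\mathbf t(\cos\theta_i)$, where $\theta_i=(\arccos y+2\pi i)/k$ for $0\le i<k$.

For $0\le j<2k$, the sum $\sum_i\cos(j\theta_i)$ is $k$ if $j=0$, is $ky$ if $j=k$, and vanishes otherwise. Therefore $S_yS_y^{\mathsf T}=1\oplus(I+yE)$, where $E$ exchanges sites $j$ and $k-j$. This proves the first claim.

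The matrix $\phi(J(y))-\phi(x(y))I$ has norm at most $1+\sqrt3$ and annihilates $\mathbf t(x(y))$. Each coordinate of $\mathbf t(x(y))-\mathbf t(0)$ has modulus at most $|\arcsin y|$, since $\mathbf T_j(\sin\theta)$ is $j$-Lipschitz in $\theta$. The second claim follows. ∎

We shrink the corner entry by making the hopping asymmetric, as in the Hatano–Nelson chain [23]. Suppose $\rho=(\kappa/2)^{1/(k-1)}\ge2$ and $n\ge Ck^2\rho$. Let $M$ be the least even integer at least $\rho^{2k}$, so that $\rho^{-k}\le s_0\le2\rho^{-k}$. Set
$$\Gamma=\operatorname{diag}(\rho^{-j})_{0\le j<k},\qquad A=x_0I+\frac1{8\rho}\,\Gamma\,J\!\left(\frac H{2s_0}\right)\Gamma^{-1}.$$
Here $J_0$ and $\Gamma$ act on an *internal register*, and $H$ acts on a second register.

The coefficient of $H$ in $A$ is below $1/16$, so the absolute row and column sums are below $1$. Diagonalizing $H$ and applying Lemma 4 gives an eigenbasis of condition number at most $\sqrt3\rho^{k-1}\le\kappa$. Thus $A\in\mathcal A_\kappa$.

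Define $\lambda(s)=x_0+x(s/2s_0)/(8\rho)$ and $h=f\circ\lambda$. Choose $\delta$ with $\lambda(\delta)=x_0+1/n$. Then
$$\delta=\mathbf\Theta\!\left(\frac k{\kappa n}\right),\qquad\frac\delta{s_0}=\mathbf\Theta\!\left(\frac{k\rho}n\right).\tag{4}$$

Let $\xi=\Gamma\mathbf t(0)/\|\Gamma\mathbf t(0)\|$, and take an instance from Theorem 4. We claim that
$$\|f(A)(\xi\otimes\Psi)-\xi\otimes h(H)\Psi\|\le\tfrac1{100}.\tag{5}$$
Indeed, $\|\Gamma\|=1$ and $\|\Gamma\mathbf t(0)\|\ge1/\sqrt2$. So Lemma 4 bounds the left side by $\mathbf O(\sqrt k\|H\Psi\|/s_0)=\mathbf O(\sqrt{k^2\rho/n})$.

### 4.2 Sparse implementation

The matrix above has about $M$ entries in some rows. We now route them through binary trees.

Let $d$ be a positive multiple of $4$, and put $M=4^d$ and $k=5d+1$. Then $2^{-d}\le s_0\le2^{1-d}$. Redefine $\Gamma$ to equal $1$ on sites $0,\dots,2d$, to halve at each of the next $d$ sites, and to equal $2^{-d}$ thereafter.

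Replace sites $0,\dots,2d$ by the levels of a complete binary tree with its leaves at site $0$. Replace sites $3d,\dots,5d$ by a second tree with its leaves at site $5d$. Each tree has $M$ leaves. Define an internal matrix $A_0$ as follows.

1. Give each tree edge between levels $j$ and $j+1$ the symmetric weight $(J_0)_{j,j+1}/\sqrt2$.
2. On the path joining the roots, use the entries of $\Gamma J_0\Gamma^{-1}$.
3. For each pair of siblings, add $1/2$ times the projector onto their antisymmetric combination. For the leaves of the first tree, use $1$ in place of $1/2$.

On the *core*, spanned by the normalized uniform vectors on the levels, $A_0$ acts as $\Gamma J_0\Gamma^{-1}$. Its orthogonal complement splits into invariant sectors, one for each non-leaf tree node. The sector of a node at height $j$ consists of vectors that are uniform on each level of its left subtree and take the opposite values on its right subtree.

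On such a sector, $A_0$ is a symmetric path matrix on $j$ sites with one nonzero diagonal entry, at the end farthest from the leaves. Write its eigenvalues as $\cos\theta$ with $\theta\in[0,\pi]$. The Chebyshev recurrence gives the following conditions.

| Sector | Eigenvalue condition | Values of $\theta/\pi$ |
|---|---|---|
| First tree | $\cos j\theta=\cos(j-1)\theta$ | $2i/(2j-1)$, $0\le i<j$ |
| Core | $\cos k\theta=0$ | $(2i+1)/(2k)$, $0\le i<k$ |
| Second tree | $\sin(j+1)\theta=\sin j\theta$, $0<\theta<\pi$ | $(2i+1)/(2j+1)$, $0\le i<j$ |

By parity, fractions from different rows are distinct. Their denominators are at most $2k$, so the angles differ by $\mathbf\Omega(k^{-2})$. The three spectra are therefore $\mathbf\Omega(k^{-4})$ apart.

Next define a signed partial permutation $\Sigma$. Suppose $w$ is the $i$th neighbor of $v$ in $H$, and $v$ is the $i'$th neighbor of $w$. Then $\Sigma$ sends leaf $i$ of the first tree over $v$ to leaf $i'$ of the second tree over $w$, with the sign of $H_{wv}$. Its compression between the uniform leaf vectors is $H$. For a small constant $c'$, put
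$$\beta=c'k^{-4},\qquad A=x_0I+\tfrac1{16}(A_0\otimes I+\beta\Sigma).$$
Each row and column has at most five nonzero entries and absolute sum at most $1$.

Extend $\Gamma$ by $2^{-d}$ on the sectors of the first tree, and by $1$ on those of the second. Order the blocks as first tree, core, second tree. Then $\Gamma^{-1}(A_0\otimes I+\beta\Sigma)\Gamma$ is block triangular, and its off-diagonal blocks have norm at most $\beta$. Its core block is $J(Y)$, where $Y=\sqrt2\,\beta2^dH$ has norm at most $3\beta$.

The eigenvalues of $J(Y)$ are within $\mathbf O(\beta)$ of those of $J_0$. By the separation bound, a similarity $I+\mathbf O(c')$ removes the off-diagonal blocks. So $A$ has real spectrum and an eigenbasis of condition number $\mathbf O(2^d)$. Choose $d$ with $2^d=\mathbf\Theta(\kappa)$ small enough that $A\in\mathcal A_\kappa$.

Define $h,\delta,\xi$ as before, now using $\lambda(s)=x_0+x(\sqrt2\,\beta2^ds)/16$. Both $\|\mathbf t(0)\|$ and $\|\Gamma\mathbf t(0)\|$ are $\mathbf\Theta(\sqrt k)$. The similarity and Lemma 4 therefore bound the left side of (5) by $\mathbf O(c')$, so (5) holds again. In place of (4) we have
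$$\delta=\mathbf\Theta\!\left(\frac{\log^5\kappa}{\kappa n}\right),\qquad\frac\delta{s_0}=\mathbf\Theta\!\left(\frac{\log^5\kappa}n\right).\tag{6}$$

### 4.3 Summary of the transformation bound

Either construction gives the following test for the type of $(H,\Psi)$.

1. Choose $x_*\in\{x_0,x_0+1/n\}$ with $|f(x_*)|\ge1/4$. Add an internal basis state $|*\rangle$ on which $A$ acts as the scalar $x_*$.
2. Run the transformation algorithm on $\psi=(\xi+|*\rangle)\otimes\Psi/\sqrt2$.
3. Repeat $\mathbf O(1)$ times to estimate $\langle\xi|\omega|*\rangle$ and $\langle*|\omega|*\rangle$, where $\omega$ is the reduced output state of the internal register.

*Proof of Theorem 1.* Adding a scalar block keeps $A$ in $\mathcal A_\kappa$. Each oracle for $(A,\psi)$ takes $\mathbf O(1)$ calls to those for $(H,\Psi)$. So the test is an $(\mathbf O(D),\mathbf O(Q))$-algorithm.

By (5), $1/6\le\|f(A)\psi\|\le2$. For the exact output state, $\langle*|\omega|*\rangle\ge1/20$ and
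$$\left|f(x_*)\frac{\langle\xi|\omega|*\rangle}{\langle*|\omega|*\rangle}-\langle\Psi|h(H)|\Psi\rangle\right|\le\frac1{100}.$$
If the trace distance is a small enough constant, the test estimates $m_b$ to within $3/100$ with probability at least $2/3$. It therefore identifies $b$, and Theorem 4 forces
$$D\ge c\,\delta^{-1}Q^{-C\delta/s_0}.$$

For the first claim, use (4) with the largest permitted $k$, for which $\rho\le4$ and $k=\mathbf\Theta(\log\kappa)$. For the second, use (4) with $k=5$. For the third, use (6). In each case $\mathbf{Lip}(h)=\mathbf O(\kappa\,\mathbf{Lip}(f))$, which gives the number of qubits. ∎

*Remark.* On a fixed instance, the proof of (5) applies to every function bounded by $1$. Hence $\|e^{-isA}\psi\|=\mathbf\Theta(1)$ at all times $s$, and the depth is not caused by transient growth of the solution.

At the other end of the tradeoff, a monomial expansion applies $\mathbf T_n$ with $D=\mathbf O(n)$ and $Q=2^{\mathbf O(n)}$. The first claim of Theorem 1 shows that $Q=2^{\mathbf\Omega(n)}$ is necessary at this depth once $\kappa$ is large enough.

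## 5 Quantum eigenvalue estimation

We give a shallow test for eigenvalues in Section 5.1 and the hard instances in Section 5.2. Section 5.3 proves Theorem 2.

### 5.1 A shallow residual test

For $z\in[-1,1]$, one query gives a block encoding of $B_z=(A-zI)/4$. Fix an integer $m\ge1$. Choose $j\in\{0,\dots,m-1\}$ uniformly, and apply the singular value transformation of $B_z$ by $\mathbf T_{2j+1}$ to $\psi$. This takes $2j+1$ queries [2]. Let $P(z)$ be the probability that the block encoding succeeds.

A singular value $\sin\theta\le1/2$ contributes with weight
$$\frac1m\sum_{j<m}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4m\theta}{4m\sin2\theta},$$
an average used in [24]. This lies between $1/4$ and $4$ times $\min(1,m^2\sin^2\theta)$. The upper bound follows from $|\sin r\theta|\le r|\sin\theta|$. For the lower bound, use $\sin x\ge2x/\pi$ on the left side when $\theta\le\pi/(4m)$, and in the denominator on the right side otherwise. Thus
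$$\tfrac14r(z)^2\le P(z)\le4r(z)^2,\qquad r(z)=\|\min(1,m|B_z|)\psi\|,$$
where $|B_z|=(B_z^\dagger B_z)^{1/2}$.

**Lemma 5** (Residual test). *Suppose $\kappa\tau\le1/34$. If $|z-\lambda|\le\tau/m$, then $P(z)\le16\tau^2$. If $P(z)\le64\tau^2$, then $|z-\lambda|\le128\kappa\tau/m$.*

*Proof.* Let $\psi_\lambda$ be the unit eigenvector near $\psi$. The first claim follows from $r(z)\le\tau+m\|B_z\psi_\lambda\|\le2\tau$.

For the second, $r(z)\le16\tau$. Let $x$ be the projection of $\psi$ onto the right singular vectors with singular value at most $1/m$. Then $\|x-\psi\|\le16\tau$ and $\|B_zx\|\le16\tau/m$.

Let $\Pi_\lambda$ be the spectral projector of $A$, and put $\phi^\dagger=\psi_\lambda^\dagger\Pi_\lambda$. This is a left eigenvector with $\|\phi\|\le\kappa$ and $\phi^\dagger\psi_\lambda=1$. Hence $|\phi^\dagger x|\ge1-17\kappa\tau\ge1/2$, and
$$\tfrac18|\lambda-z|\le|\phi^\dagger B_zx|\le16\kappa\tau/m.\qquad∎$$

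### 5.2 An eigenvalue that records the shift

Take the instances of Theorem 4 with $M=4$ and $h(s)=\delta^2/(s^2+\delta^2)$. With Pauli matrices $X,Z$, put
$$B=X\otimes H+\delta Z\otimes I,\qquad\Phi=|0\rangle\otimes\Psi.$$
Since $B^2=I\otimes(H^2+\delta^2I)$, we have $\|B^{-1}\|\le1/\delta$ and $\delta\,\Phi^{\mathsf T}B^{-1}\Phi=\langle\Psi|h(H)|\Psi\rangle$.

Set $\kappa'=\kappa/16$, $\tau'=\tau/2$, $\eta=\sqrt{\kappa'\tau'}$ and $\delta=200\epsilon/\eta^2$. The hypotheses of Theorem 2 make $\eta$ and $\kappa'\delta$ as small as we need. Define
$$A=\frac14\begin{pmatrix}0&\kappa'\delta\,\Phi^{\mathsf T}\\\tau'\delta\,\Phi&B\end{pmatrix},\qquad\psi=\begin{pmatrix}1\\0\end{pmatrix}.$$
The matrix $A$ is an average of four contractions, each block encoded with $\mathbf O(1)$ calls to the oracles for $(H,\Psi)$.

**Lemma 6** (Probe eigenvalue). *We have $A\in\mathcal A_\kappa$, and $\psi$ is within distance $\tau$ of a unit eigenvector with eigenvalue*
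$$\lambda=-50\epsilon\big(\langle\Psi|h(H)|\Psi\rangle+\mathbf O(\eta)\big).$$

*Proof.* Let $\gamma=\sqrt{\kappa'/\tau'}$ and $\Gamma=\gamma\oplus I$. The matrix $4\Gamma^{-1}A\Gamma$ is symmetric, with off-diagonal block $\eta\delta\Phi$. In particular, the spectrum of $A$ lies in $[-3/4,3/4]$.

By Weyl's inequality, the symmetric matrix has an eigenvalue $\nu$ with $|\nu|\le\eta\delta$. Its eigenvector is $(1,z)$, where $z=\eta\delta(\nu-B)^{-1}\Phi$ has norm at most $2\eta$. The first row gives
$$\nu=\eta^2\delta^2\,\Phi^{\mathsf T}(\nu-B)^{-1}\Phi=-\eta^2\delta\big(\langle\Psi|h(H)|\Psi\rangle+\mathbf O(\eta)\big).$$
So $\lambda=\nu/4$ has the stated value. The corresponding eigenvector of $A$ is $(1,z/\gamma)$, and $\|z\|/\gamma\le\tau$.

Let $U$ be an orthogonal eigenvector matrix of the symmetric matrix, and let $\Pi$ project orthogonally onto $(1,z)$. Then $S=\Gamma(\eta\Pi+I-\Pi)U$ diagonalizes $A$, and
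$$\|S\|\le\gamma\eta+1+2\gamma\eta\le4\kappa',\qquad\|S^{-1}\|\le\eta^{-1}(\gamma^{-1}+2\eta)+1\le4.$$
Their product is at most $\kappa$. ∎

### 5.3 Summary of the estimation bounds

The algorithm has three steps.

1. Set $m=\lceil128\kappa\tau/\epsilon\rceil$, and cover $[-1,1]$ by a grid of spacing $\tau/m$.
2. At each grid point, repeat the residual test $\mathbf O(\tau^{-2}\log(1/\epsilon))$ times.
3. Output any point whose observed success rate is at most $32\tau^2$.

*Proof of Theorem 2.* There are $\mathbf O(\kappa/\epsilon)$ grid points. By Chernoff bounds, with probability at least $2/3$, every point with $P(z)\le16\tau^2$ passes and every point with $P(z)>64\tau^2$ fails. By Lemma 5, some point passes, and every passing point is within $\epsilon$ of $\lambda$. Each run has depth $\mathbf O(m)$. The total cost is polynomial in $1/\epsilon$, since both $\kappa$ and $1/\tau$ are at most $1/\epsilon$.

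For the lower bound, Lemma 6 separates the eigenvalues of the two types by at least $50\epsilon(8/100-\mathbf O(\eta))>2\epsilon$. An estimation algorithm therefore identifies the type. Apply Theorem 4 with $\delta=\mathbf\Theta(\epsilon/(\kappa\tau))$ and $s_0=\sqrt3/2$. ∎

*Remark.* A lower bound on $\tau$ is needed. If $\tau\le\epsilon/4$, then $\langle\psi|A|\psi\rangle$ is within $\epsilon/2$ of $\lambda$, and Hadamard tests of constant depth suffice. For Hermitian $A$, this already works when $\tau\le\sqrt\epsilon/2$.

## 6 Differential equations

We prove Theorem 3 by encoding the Hamming weight of a string in a slow oscillation. One factor of $\kappa$ magnifies the change in frequency, and the other magnifies the resulting change in phase.

*Proof of Theorem 3.* Put $t'=t/4$. Since $t\ge\kappa$, we can choose $\eta\in[C'/\kappa,(C'+8\pi)/\kappa]$ with $\eta t'\in2\pi\mathbb Z$, where $C'$ is a large constant. For $\kappa\ge C$, we have $\eta\le1/8$. Choose an even $m\in[t'/\eta^2,2t'/\eta^2]$.

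Let $x\in\{\pm1\}^m$ have mean $\bar x\in\{0,2/m\}$. Deciding which value holds takes $\mathbf\Omega(m)=\mathbf\Omega(\kappa^2t)$ quantum queries to $x$ [25].

Let $u$ be the uniform unit vector in $\mathbb C^m$, and let $P=uu^{\mathsf T}$. Define
$$A=\frac14\begin{pmatrix}I-P&P\\\eta^2P+\operatorname{diag}(x)&-(I-P)\end{pmatrix},\qquad\psi=(0,u).$$
The absolute row and column sums are at most $1$. A row query takes $\mathbf O(1)$ queries to $x$.

Put $\nu=\sqrt{\eta^2+\bar x}$. The matrix $4A$ is block triangular with respect to the three spaces
$$u^\perp\oplus0,\qquad\operatorname{span}\{(u,0),(0,u)\},\qquad0\oplus u^\perp.$$
Rescale the basis vector $(u,0)$ and the third space by $1/\nu$. The diagonal blocks become Hermitian, with spectra $\{1\}$, $\{\pm\nu\}$ and $\{-1\}$. The other blocks have norm at most $1$. The separation bound gives an eigenbasis of condition number $\mathbf O(1/\nu)$, so $A\in\mathcal A_\kappa$ for large $C'$.

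With $z=(I-P)\operatorname{diag}(x)u$, we have
$$e^{-itA}\psi=\cos(\nu t')\,(0,u)-i\,\frac{\sin(\nu t')}\nu\,(u,0)+\zeta\,(0,z).$$
Here $\|z\|\le1$, and $\zeta$ is the second divided difference of $s\mapsto e^{-it's}$ at $\nu,-\nu,-1$. Thus $|\zeta|\le|\sin(\nu t')|/\nu+3$.

If $\bar x=0$, the coefficient of $(u,0)$ vanishes. If $\bar x=2/m$, then $(\nu-\eta)t'\in[\eta/3,\eta]$, so that coefficient has modulus $\mathbf\Theta(1)$. In both cases the whole vector has norm $\mathbf\Theta(1)$. Measuring $\mathbf O(1)$ approximate copies of the normalized solution therefore determines $\bar x$. ∎

## 7 Discussion

For diagonalizable matrices with real spectra, the two factors of $\kappa$ in the Low–Su solver play different roles. Both are needed in the total query count when $t\ge\kappa$. One can be removed from the depth by polynomially many repetitions, while the other persists, up to logarithms, even for $5$-sparse matrices. In estimation, an accurate initial state reduces the depth in proportion to its error.

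Our depth bounds use an initial state or a block encoding supplied by a quantum oracle. They do not rule out savings for explicitly described matrices and states. We have also not optimized the number of repetitions at the minimum depth, and the factor $\log^5\kappa$ in the sparse construction may not be necessary.

For Jordan blocks of size $d$, the history state of [1] has depth $\widetilde{\mathbf O}(\kappa n^d)$. Our amplifier uses only diagonalizable matrices, so it does not decide whether the extra powers of $n$ must be paid in depth. The corresponding questions for ground state preparation and for Faber regions also remain open here.
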